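# The critical exponent of reweighted subspace clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subspace clustering by sparse optimization relaxes an orthogonal projector to a matrix with eigenvalues in $[0,1]$, and then reweights the data by an inverse power $\nu$ of their residuals. We ask for which $\nu$ reweighting restores the discarded rank constraint. For $d$-dimensional subspaces of $\mathbb R^n$, every $\nu>n-(d+1)/2$ does so. On arbitrary data of rank above $d$, and with small regularization, all local minimizers are then projectors onto subspaces spanned by data points. The bound is exact for lines and hyperplanes, whose critical exponents are $n-1$ and $n/2$, and is within 2.2% of the critical exponent for every $d$. Any fixed exponent can fail in high dimension, even on two orthogonal hyperplanes.**

***Index Terms*—Subspace Clustering, Reweighted Convex Optimization, Rank Constraint.**

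## I. Introduction

Let $y_1,\dots,y_N\in\mathbb R^n$ be unlabeled points from a union of subspaces of dimension $d$, with $1\le d<n$. Bako [1] extracts one subspace by minimizing $\sum_jw_j\|(I-P)y_j\|$ over symmetric matrices with $0\preceq P\preceq I$ and $\operatorname{tr}P=d$. Each weight is then reset to $1/(\|(I-P)y_j\|^\nu+\zeta)$, and the program is solved again. There is no rounding step, so the reweighting itself has to turn $P$ into a projector. The experiments in [1] take $\nu=5$ in $\mathbb R^6$, whereas standard reweighting [2] takes $\nu=1$. We ask how large $\nu$ has to be.

Related guarantees fall into three groups. The first concerns a single convex program [3], [4]. The unweighted program above is REAPER [3], which returns a projector when the inliers of one subspace sufficiently dominate the other data, and is otherwise rounded. The second keeps the nonconvex constraint and optimizes over subspaces or unit normals [5]–[7], so that the question does not arise. The third concerns Tyler's estimator, which collapses onto a subspace under a sharp condition on its share of the data [8]. We know of no result showing that reweighting produces a projector when no subspace dominates.

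For scalar residuals, a concave penalty is concave on each region of constant signs, whatever its exponent. A Euclidean residual also has positive curvature in the directions orthogonal to it. In this note we determine how much concavity overcomes that curvature. The upper bound tests averages of the Hessian, in the spirit of Earnshaw's theorem in electrostatics. The main difficulty is the curved constraint $P\succeq0$, which for lines nearly doubles the answer. The lower bounds use fourth moments of spherical distributions, as in the local analysis of lattice energies [9].

## II. Analysis of the reweighted method

Put $Q=I-P$ and $k=n-d$. The feasible set becomes
$$\mathcal F=\{Q=Q^\top:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q=k\}.$$
Every $Q\in\mathcal F$ has $\dim\ker Q\le d$, with equality exactly when $Q$ is a projector. Unmarked norms are Euclidean or spectral. Given $\nu,\zeta>0$, the scheme of [1] is
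$$Q^{(m)}\in\arg\min_{Q\in\mathcal F}\sum_jw_j^{(m)}\|Qy_j\|,\qquad w_j^{(m+1)}=\frac1{\|Q^{(m)}y_j\|^\nu+\zeta},\tag{1}$$
with $w_j^{(0)}=1$. Define
$$F(Q)=\sum_j\varphi(\|Qy_j\|),\qquad \varphi(t)=\int_0^t\frac{dx}{x^\nu+\zeta}.$$
As in [2], concavity of $\varphi$ gives $F(Q^{(m+1)})\le F(Q^{(m)})$. A point that attracts all nearby iterations is therefore a local minimizer of $F$. Conversely, a local minimizer is a *fixed point*, meaning that it solves the convex program with its own weights. Indeed, the two objectives have the same directional derivatives there.

**Assumption 1.** *The matrix $Y=[y_1\cdots y_N]$ has rank greater than $d$.*

Nothing else is assumed about the data in this section.

**Definition 1.** *A matrix $Q\in\mathcal F$ is* fractional *if it is not a projector. It is a* data projector *if its kernel is a $d$-dimensional subspace spanned by data points. The* critical exponent *$\nu_c(n,d)$ is the supremum of the $\nu$ for which, on some dataset satisfying Assumption 1, $F$ has fractional local minimizers for arbitrarily small $\zeta$.*

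We begin with an exact penalty argument. For an index set $J$, let $\mathcal F_J=\{Q\in\mathcal F:Qy_j=0\text{ for }j\in J\}$.

**Lemma 1.** *There is a constant $\Gamma=\Gamma(Y)$ with the following property. If $\{y_j\}_{j\in J}$ has rank at most $d$, then for each $Q\in\mathcal F$ some $Q'\in\mathcal F_J$ satisfies*
$$\|Q'-Q\|\le\Gamma\sum_{j\in J}\|Qy_j\|.$$
*Put $M=\Gamma\sum_j\|y_j\|$. If also $\min_{j\in J}w_j>M\max_{j\notin J}w_j$, every minimizer of $\sum_jw_j\|Qy_j\|$ over $\mathcal F$ lies in $\mathcal F_J$.*

*Proof.* Let $\Pi$ project onto $\{y_j:j\in J\}^\perp$, and put $\eta=\|Q(I-\Pi)\|$ and $\rho=\sum_{j\in J}\|Qy_j\|$. Then $\eta$ is at most a constant depending on $Y$ times $\rho$. We have $\|Q-\Pi Q\Pi\|\le2\eta$, and the deficit $\beta=k-\operatorname{tr}\Pi Q\Pi$ lies in $[0,n\eta]$.

The matrix $D=\Pi-\Pi Q\Pi\succeq0$ has trace at least $\beta$. Take $Q'=\Pi Q\Pi+\beta D/\operatorname{tr}D$, omitting the last term if $\beta=0$. Then $Q'\in\mathcal F_J$ and $\|Q'-Q\|\le(n+2)\eta$. Replacing $Q$ by $Q'$ lowers the weighted cost by at least $\rho(\min_{j\in J}w_j-M\max_{j\notin J}w_j)$. □

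**Lemma 2.** *Fix $Y$ and $\nu$.*

1) *There is $\delta>0$ such that, for all small $\zeta$, every nonzero residual $\|Qy_j\|$ of every fixed point is at least $\delta$.*
2) *Given $\delta>0$, the following holds for all small $\zeta$. If the residuals of $Q$ vanish on $J$ and are at least $\delta$ elsewhere, and $Q$ locally minimizes $F$ on $\mathcal F_J$, then it locally minimizes $F$ on $\mathcal F$.*

*Proof.* 1) Otherwise there is a convergent sequence of fixed points, with $\zeta\to0$, along which some residual is positive and tends to zero. Let $J$ index the zero residuals of the limit. The weights diverge on $J$ and stay bounded elsewhere. Lemma 1 eventually puts the sequence in $\mathcal F_J$, a contradiction.

2) Take $\tilde Q$ close to $Q$ and put $\rho=\sum_{j\in J}\|\tilde Qy_j\|$. Lemma 1, applied to $\tilde Q$, gives $Q'\in\mathcal F_J$, also close to $Q$. Bounding $\varphi'$ on the two groups of residuals yields
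$$F(\tilde Q)-F(Q')\ge\rho/(2\zeta)-(2/\delta)^\nu M\rho\ge0.$$
Finally, $F(Q')\ge F(Q)$. □

The second-order conditions at a fractional point will reduce to the following matrix inequalities.

**Lemma 3.** *Let $1>q_1\ge\dots\ge q_f>0$ have integer sum $\kappa$, with $f\ge2$. Let $r\ge0$ be an integer, let $c\ge0$ and $L>0$, and put $\tau=L/(\kappa+rc)$. Suppose that a symmetric $f\times f$ matrix $V$ and the vector $R=Vq$ satisfy*

- (a) $V_{i\ell}\le1/(q_i+q_\ell)$ *for* $i\ne\ell$;
- (b) $v^\top Vv\le\sum_iv_i^2/q_i$ *whenever* $\sum_iv_i=0$;
- (c) $v^\top Vv\ge\tau(\sum_iv_i)^2$ *for all* $v$;
- (d) $R_i\ge L-r+rq_i(c-q_i)/(1-q_i^2)$ *for all* $i$.

*Then $L\le r+(f+\kappa+1)/2$.*

*Proof.* Write
$$p=q_1,\quad a=q_2,\quad S=p+a,\quad K=(f+2)/2,\quad X=L-r.$$
Suppose that $\varepsilon=X-K>(\kappa-1)/2$. By the definition of $\tau$,
$$X-\kappa\tau=r(\tau c-1).\tag{2}$$
Apply (c) to $e_1+e_2$ and (b) to $e_1-e_2$. Together with (a), they give $4\tau\le1/p+1/a+4/S\le4/a$. Hence $\tau q_i\le1$ for $i\ge2$.

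*Case 1: $\kappa\tau\ge X$.* Let $\bar R=q^\top Vq/\kappa$, so that $\bar R\ge\kappa\tau$ by (c). Apply (b) to $e_i-q/\kappa$, multiply by $q_i$ and sum. This gives $\sum_iq_iV_{ii}\le\bar R+f-1$. By (a), the off-diagonal entries contribute at most $f(f-1)/2$ to $\sum_iR_i$. Thus $\sum_iR_i-\bar R\le(f-1)K$. With $\gamma=\sum_{i\ge2}q_i/p=\kappa/p-1$, we obtain
$$\sum_{i\ge2}(1-q_i/p)R_i\le(f-1)K-\gamma\kappa\tau.\tag{3}$$
For $i\ge2$ we have $r(c-q_i)\ge rq_i(\tau c-1)$. So (d) and (2) give
$$R_i\ge X-\frac{q_i^2}{1-q_i^2}(\kappa\tau-X).$$
The coefficients in (3) are nonnegative and sum to $f-1-\gamma$. Since $(p-q_i)q_i\le1-q_i^2$, the left side of (3) is at least
$$(f-1-\gamma)X-\gamma(\kappa\tau-X)=(f-1)X-\gamma\kappa\tau.$$
Hence $X\le K$, a contradiction.

*Case 2: $\kappa\tau<X$.* By (2), $r\ge1$ and $c>1/\tau\ge a$. Put
$$\rho_1=pV_{11}+aV_{12}-2,\qquad\rho_2=aV_{22}+pV_{12}-2.$$
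Conditions (a)–(c) give
$$\begin{aligned}a\rho_1+p\rho_2&=ap(V_{11}+V_{22}-2V_{12})+S^2V_{12}-2S\le0,\\ p\rho_1+a\rho_2&\ge S(\tau S-2).\end{aligned}\tag{4}$$
By (a), $R_2\le\rho_2+K$ and $R_1\le\rho_1+K-\sigma$, where $\sigma=(f-2)(p-a)/(2S)\ge0$. Then (d) gives
$$\rho_1\ge\varepsilon+\sigma+\frac{rp(c-p)}{1-p^2},\qquad\rho_2\ge\varepsilon+\frac{ra(c-a)}{1-a^2}.\tag{5}$$
In particular $\rho_2>0$, so $\rho_1\le-p\rho_2/a<0$, and therefore $a<c<p$. It follows that $p\rho_1+a\rho_2<0$. Hence $\tau S<2$ and $c>1/\tau>S/2$.

By (4), $a(1-p^2)\rho_1+p(1-a^2)\rho_2\le apS(2-\tau S)$. Substituting (5) yields
$$\frac{\varepsilon S(1-ap)}{ap}+r(2c-S)\le S(2-\tau S).\tag{6}$$
Since $2c-S>(2-\tau S)/\tau>0$, this forces $r<\tau S<2$, so $r=1$. Moreover,
$$r(2c-S)=(\kappa+rc)(2-\tau S)-2\kappa+XS$$
and $\kappa+rc\ge S$. Thus (6) implies
$$\varepsilon S/(ap)\le2\kappa-KS.\tag{7}$$

Suppose that $\kappa\ge2$. From $\kappa-S\le(f-2)S/2$ we get $KS\ge\kappa+S$. Since $ap\le S^2/4$ and $S<2$,
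$$\varepsilon\le\frac{S(\kappa-S)}4\le\frac{2\kappa-3}4<\frac{\kappa-1}2,$$
a contradiction.

Suppose that $\kappa=1$. Then (7) gives $S<4/(f+2)$, which excludes $f=2$. From (5), $\rho_1<0$, $r=1$ and $c>S/2$, we get $\sigma<p(p-a)/(2(1-p^2))$. Equivalently,
$$(f-2)(1-p^2)<pS.$$
For $f=3$ we have $S<4/5$, and $a\ge1-S$ gives $p\le2S-1<3/5$. For $f\ge4$ we have $p<S<2/3$. In both cases the last inequality fails. □

We can now state the main result. Set
$$\bar\nu=n-\frac{d+1}2.$$

**Theorem 1.** *Let $\nu>\bar\nu$. Under Assumption 1, there is $\zeta_0=\zeta_0(Y,\nu)>0$ such that, for $0<\zeta<\zeta_0$, the local minimizers of $F$ on $\mathcal F$ are exactly the data projectors.*

*Proof.* There are finitely many data projectors. Each is the only element of $\mathcal F_J$, where $J$ indexes its zero residuals. By Lemma 2, they are local minimizers for small $\zeta$.

For the converse, fix $L\in(\bar\nu+1,\nu+1)$ and let $Q$ be a local minimizer. For each $j$ with $t_j=\|Qy_j\|>0$, put
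$$\alpha_j=t_j\varphi'(t_j),\qquad\nu_j=\frac{\nu t_j^\nu}{t_j^\nu+\zeta}.$$
Such indices exist by Assumption 1, and the sums below run over them. By Lemma 2, $1+\nu_j\ge L$ for all small $\zeta$, uniformly in $Q$.

We work on $H=\operatorname{im}Q$. Let $x_j$ be the projection of $y_j/t_j$ onto $H$, and put
$$z_j=Qx_j,\qquad C=\sum_j\alpha_jx_jx_j^\top,\qquad G=(CQ+QC)/2.$$
The $z_j$ are unit vectors. A symmetric perturbation $\Delta$ supported on $H$ preserves the zero residuals and changes $t_j$ to $t_j\|z_j+\Delta x_j\|$. Since $t_j^2\varphi''(t_j)=-\nu_j\alpha_j$,
$$\begin{aligned}F(Q+\Delta)-F(Q)={}&\operatorname{tr}G\Delta+\tfrac12\operatorname{tr}\Delta C\Delta\\&-\tfrac12\sum_j\alpha_j(1+\nu_j)(z_j^\top\Delta x_j)^2+o(\|\Delta\|^2).\end{aligned}\tag{8}$$

Suppose that $Q$ is fractional. Let $q_1\ge\dots\ge q_f$ be its eigenvalues in $(0,1)$, and let $r$ be the multiplicity of the eigenvalue $1$. Then $\kappa=\sum_iq_i=k-r$ is a positive integer, so $f\ge2$.

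Stationarity under rotations of $H$ gives $GQ=QG$, that is, $CQ^2=Q^2C$. As $Q\succ0$ on $H$, we may take both $Q$ and $C$ diagonal. Use indices $i,\ell$ for the fractional eigenvalues and $b$ for the unit ones. Transferring trace between eigenvalues shows that $q_iC_{ii}$ has a common value $\lambda$ and that $C_{bb}\le\lambda$. Since $C\succeq0$ is nonzero, $\lambda>0$. After dividing $F$ by $\lambda$, we have $C_{ii}=1/q_i$ and $c_b:=C_{bb}\in[0,1]$.

Let $c$ be the mean of the $c_b$, or $0$ if $r=0$. Define $u_j\in\mathbb R^f$ and $V$ by
$$u_{ji}=z_{ji}^2/q_i,\qquad V=L\sum_j\alpha_ju_ju_j^\top.$$
We check the hypotheses of Lemma 3. Since $\sum_j\alpha_ju_{ji}=1$ and $\sum_j\alpha_j=\operatorname{tr}QCQ=\kappa+rc$, Cauchy–Schwarz gives (c).

Small multiples of $e_ie_\ell^\top+e_\ell e_i^\top$, $i\ne\ell$, are feasible perturbations with $\operatorname{tr}G\Delta=0$. So are small multiples of $\sum_iv_ie_ie_i^\top$ when $\sum_iv_i=0$. Nonnegativity of (8) in these directions gives (a) and (b), respectively.

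For (d), rotate $Q$ through an angle $\theta$ in the plane $(i,b)$. Then
$$\Delta_{ii}=-\Delta_{bb}=(1-q_i)\sin^2\theta,\qquad\Delta_{ib}=(1-q_i)\sin\theta\cos\theta.$$
The coefficient of $\theta^2$ in (8) is nonnegative, so
$$L\Big(1+\frac1{q_i}\Big)^2\sum_j\alpha_jz_{ji}^2z_{jb}^2\le c_b+\frac1{q_i}+\frac{2(1-c_b)}{1-q_i}=\frac{(1+q_i)(1-c_bq_i)}{q_i(1-q_i)}.\tag{9}$$
Summing over $b$ and using $\|z_j\|=1$, we get
$$L=(Vq)_i+L\sum_b\sum_j\alpha_ju_{ji}z_{jb}^2\le(Vq)_i+\frac{r(1-cq_i)}{1-q_i^2},$$
which is (d). Lemma 3 now yields
$$L\le\frac{(r+f)+(r+\kappa)+1}2\le\frac{n+k+1}2=\bar\nu+1.$$
This contradicts the choice of $L$, so $Q$ is a projector.

If $\ker Q$ is not spanned by data, take a unit vector $v\in\ker Q$ orthogonal to all data in $\ker Q$. For small $\eta>0$, the matrix $(1-\eta)Q+\eta k\,vv^\top$ is feasible. Its squared residuals are $(1-\eta)^2\|Qy_j\|^2+\eta^2k^2(v^\top y_j)^2$. Zero residuals remain zero and all others decrease, a contradiction. □

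### A. Finite termination

A deterministic iteration can rest at an unstable fixed point. Adding noise is the usual remedy, and here an arbitrarily small amount gives exact termination.

**Corollary 1.** *Let $\nu>\bar\nu$, and let $\zeta$ be small enough, depending on $Y$ and $\nu$. Fix any $\xi\in(0,1/2]$. At each step of (1), multiply the weights by independent factors uniform on $[1-\xi,1+\xi]$. From any start, the iterates almost surely reach a data projector and stay there. The number of steps has a geometric tail.*

*Proof.* Near a data projector, the perturbed weights are at least $1/(4\zeta)$ on its zero set, and the others are bounded independently of $\zeta$. By Lemma 1, the next iterate is that projector.

Any other $Q\in\mathcal F$ is not a local minimizer. Choose $\tilde Q$ with $F(\tilde Q)<F(Q)$, so close to $Q$ that the weights $\tilde w_j=\varphi'(\|\tilde Qy_j\|)$ lie strictly inside the range of the perturbed weights at $Q$. If $Q^+$ is optimal for weights $w$, concavity gives
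$$F(Q^+)-F(\tilde Q)\le\sum_j\tilde w_j\big(\|Q^+y_j\|-\|\tilde Qy_j\|\big)\le\sum_j|\tilde w_j-w_j|\,\|y_j\|.$$
Hence there is $\eta>0$ such that, from every point near $Q$, one step lowers $F$ by at least $\eta$ with probability at least $\eta$.

Finitely many neighborhoods of these two kinds cover $\mathcal F$, and $F$ is bounded. From every state, a data projector is therefore reached within a fixed number of steps with probability bounded away from zero. □

## III. Sharpness of the exponent

We say that a dataset *traps* the scheme if, for every $\zeta>0$:

- all iterates of (1), started from uniform weights, stay in a compact set of fractional matrices whose residuals are all at least $1/2$;
- that set contains a local minimizer of $F$.

The next lemma adapts the capture argument for descent methods [10]. Write $\psi(t)=\int_1^tx^{-\nu}dx$.

**Lemma 4.** *Let $\mu$ be a compactly supported probability measure. Let $Q_*\in\mathcal F$ be positive definite, with $\|Q_*y\|=1$ on $\operatorname{supp}\mu$. Suppose that $Q_*$ is a strict local minimizer on $\mathcal F$ of $\Psi(Q)=\mathbb E_\mu\psi(\|Qy\|)$. Consider a sequence of datasets whose empirical measures converge weakly to $\mu$ and whose largest distance to $\operatorname{supp}\mu$ tends to zero. Then all sufficiently late datasets trap the scheme.*

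*Proof.* Put $\psi_\zeta(t)=(1+\zeta)(\varphi(t)-\varphi(1))$. Its derivative lies between $1$ and $t^{-\nu}$, so
$$\psi(t)\le\psi_\zeta(t)\le t-1.\tag{10}$$
In particular, $Q_*$ is a strict local minimizer of the convex function $\mathbb E\|Qy\|$, and hence its unique minimizer on $\mathcal F$.

Choose a small closed ball $\mathcal B$ of $\mathcal F$ about $Q_*$. We require its elements to be positive definite, their residuals on $\operatorname{supp}\mu$ to exceed $2/3$, and $\Psi$ to be positive on $\mathcal B\setminus\{Q_*\}$. By equicontinuity, the empirical means of $\|Qy\|$ converge uniformly on $\mathcal F$, and those of $\psi(\|Qy\|)$ converge uniformly on $\mathcal B$.

There is thus $\eta>0$ such that, for late datasets, weights in $[1-\eta,1+\eta]$ produce only minimizers in $\mathcal B$. Choose a smaller open ball $\mathcal B'$ about $Q_*$ on which every $\|Qy_j\|^{-\nu}$ lies in this interval for late datasets. Put
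$$\beta=\min_{\mathcal B\setminus\mathcal B'}\Psi>0,\qquad\hat F(Q)=\frac1N\sum_j\psi_\zeta(\|Qy_j\|).$$
Then $\hat F$ is an increasing affine function of $F$. For late datasets and every $\zeta$, (10) gives $\hat F>\beta/2$ on $\mathcal B\setminus\mathcal B'$. It also gives
$$\hat F(Q^{(0)})\le\frac1N\sum_j\|Q^{(0)}y_j\|-1\le\frac1N\sum_j\|Q_*y_j\|-1<\beta/2.$$
Hence $Q^{(0)}\in\mathcal B'$. At any iterate in $\mathcal B'$, the rescaled weights $\psi_\zeta'$ lie in $[1-\eta,1+\eta]$. The next iterate is then in $\mathcal B$, and by descent it is in $\mathcal B'$. Finally, the minimum of $\hat F$ over $\mathcal B$ is attained in $\mathcal B'$, so it is a local minimum on $\mathcal F$. □

Define
$$\theta_d=\frac{d-1}{(d+1)^2(d+3)+d-1}.$$
Note that $\theta_1=0$, $\theta_d\le1/46$ and $\theta_d<(d+1)^{-2}$.

**Theorem 2.** *If $0<\nu<\bar\nu-\theta_d(n-d-1)$, then some noise-free dataset of rank $n$ traps the scheme. It can be taken on $s$ distinct $d$-dimensional subspaces, each carrying $sd$ points in general position.*

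These data meet the hypotheses of [1, Theorem 1], under which the unrelaxed $\ell_0$ problem returns one of the true subspaces.

*Proof.* Put $L=1+\nu$ and
$$f=d+1,\quad r=n-f,\quad q=\frac1f,\quad K=\frac{f+2}2,\quad c=\frac1{q+K(1-q^2)},\quad A=1+rc.$$
Then $c<1$ and $cK=1-\theta_d$. The hypothesis says exactly that $L<AK$.

Let $g$ and $h$ be independent uniform unit vectors in $\mathbb R^f$ and $\mathbb R^r$. Take
$$Q_*=\operatorname{diag}(qI_f,I_r),\qquad y=A^{-1/2}\big(g/q,\ \sqrt{rc}\,h\big),$$
with the second blocks omitted if $r=0$. Let $\mu$ be the law of $y$. Then $Q_*\in\mathcal F$ and $\|Q_*y\|=1$. Expansion (8) applies to $A\Psi$, with $\nu$ in place of $\nu_j$, with $C=\operatorname{diag}(I_f/q,cI_r)$, and with $G=\operatorname{diag}(I_f,cI_r)$.

Write a small feasible perturbation as
$$\Delta=\begin{bmatrix}D+(e/f)I_f&B\\B^\top&-Z\end{bmatrix},\qquad\operatorname{tr}D=0,\quad e=\operatorname{tr}Z.$$
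Taking a Schur complement in $I-Q_*-\Delta\succeq0$ gives $Z\succeq0$ and
$$e\ge(1-o(1))\,\|B\|_F^2/(1-q).\tag{11}$$
In particular $\|Z\|\le e$, so the quadratic terms of (8) involving $e$ or $Z$ are $o(e)$. The variables $g^\top Dg$ and $g^\top Bh$ are centered and uncorrelated, with variances $2\|D\|_F^2/(f(f+2))$ and $\|B\|_F^2/(fr)$. Therefore
$$\begin{aligned}2A\Psi(Q_*+\Delta)={}&2(1-c)e+\frac1q\Big(1-\frac L{AK}\Big)\|D\|_F^2\\&+\Big(c+\frac1q-\frac{Lc(1+q)^2}{qA}\Big)\|B\|_F^2+o\big(e+\|D\|_F^2+\|B\|_F^2\big).\end{aligned}$$
By the identity in (9) and $1-cq=cK(1-q^2)$,
$$\frac{2(1-c)}{1-q}+c+\frac1q-\frac{Lc(1+q)^2}{qA}=\frac{c(1+q)^2}q\Big(K-\frac LA\Big)>0.$$
Keep a small positive multiple of $e$, and apply (11) to the rest of $2(1-c)e$. This bounds $\Psi(Q_*+\Delta)$ below by a positive multiple of $e+\|D\|_F^2+\|B\|_F^2$. So $Q_*$ is a strict local minimizer.

Now draw $s$ independent points from $\mu$ and choose distinct $d$-dimensional subspaces through them. Replace each point by $sd$ generic points of its subspace within distance $1/s$. Almost surely, Lemma 4 applies as $s\to\infty$. The data eventually have rank $n$, because $\operatorname{supp}\mu$ spans $\mathbb R^n$. □

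**Corollary 2.** *For all $1\le d<n$,*
$$\max\{n-d,\ \bar\nu-\theta_d(n-d-1)\}\le\nu_c(n,d)\le\bar\nu.$$
*In particular,*
$$\nu_c(n,1)=n-1,\qquad\nu_c(n,n-1)=n/2,$$
*and in general $\bar\nu-\nu_c\le\min\{\bar\nu/46,\ (n/4)^{1/3}\}$.*

*Proof.* Given Theorems 1 and 2, only the lower bound $n-d$ needs proof. For $\nu<n-d$, apply Theorem 2 to lines in $\mathbb R^{n-d+1}$. Append $d-1$ coordinates and add their basis vectors to the data, with index set $J$. The set $\mathcal F_J$ is a copy of the smaller feasible set. By Lemma 2 with $\delta=1/2$, its fractional local minimizer is also a local minimizer on $\mathcal F$ for small $\zeta$.

The gap is thus at most $\theta_d(n-d-1)\le\bar\nu/46$. It is also at most both $(d+1)/2$ and $n/(d+1)^2$, so its cube is at most $n/4$. □

## IV. Special case of hyperplanes

Theorem 2 uses many subspaces. For hyperplanes, two already require nearly the full exponent $n/2$.

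**Corollary 3.** *Let $n\ge4$, $d=n-1$ and $0<\nu<n/2-1$. The scheme is trapped by a dataset of points of equal norm, divided equally between two orthogonal hyperplanes and in general position in each.*

*Proof.* Choose independently $i$ uniform in $\{1,2\}$, a uniform sign $\epsilon$, and a uniform unit vector $g$ in $\operatorname{span}(e_3,\dots,e_n)$. Put
$$x=\sqrt2\,\epsilon e_i+\sqrt{n-2}\,g,\qquad y=\sqrt n\,x,\qquad Q_*=I/n.$$
Then $y\in e_1^\perp\cup e_2^\perp$, $\|Q_*y\|=1$ and $\mathbb Exx^\top=I$. For $\operatorname{tr}\Delta=0$, (8) gives
$$2\Psi(Q_*+\Delta)=n\|\Delta\|_F^2-(1+\nu)\operatorname{Var}(x^\top\Delta x)+o(\|\Delta\|^2).$$
Let $\Delta'$ be the lower right block of $\Delta$ of order $n-2$, and let $b_i$ consist of the last $n-2$ entries of column $i$. Then
$$x^\top\Delta x=2\Delta_{ii}+\sqrt{8(n-2)}\,\epsilon\,b_i^\top g+(n-2)g^\top\Delta'g.$$
The three terms are uncorrelated. Their variances are $(\Delta_{11}-\Delta_{22})^2$, $4(\|b_1\|^2+\|b_2\|^2)$, and at most $2\|\Delta'\|_F^2$. The total is at most $2\|\Delta\|_F^2$. Since $n>2(1+\nu)$, $Q_*$ is a strict local minimizer. Apply Lemma 4 to equally many independent samples from each hyperplane, which are almost surely in general position. □

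Rescaling the data is equivalent to rescaling $\zeta$, so the iterates remain fractional if these points are normalized to unit length.

## V. Numerical values

Table I evaluates Corollary 2 in the ambient dimension used in [1].

| dimension $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| lower bound | 5 | 4.43 | 3.95 | 3.48 | 3 |
| upper bound | 5 | 4.5 | 4 | 3.5 | 3 |

TABLE I. Bounds on $\nu_c(6,d)$.

Two observations follow. (a) The choice $\nu=5$ in [1] equals the largest of these critical exponents, while the standard choice $\nu=1$ is below all of them. The value $\zeta=10^{-3}$ used there need not be below our $\zeta_0$, so this does not certify those runs. (b) The choice does not carry over to larger spaces. With $\nu=5$, lines can trap the scheme once $n\ge7$, and two hyperplanes can trap it once $n\ge13$.

## VI. Conclusion

Reweighting restores the rank constraint without any dominant subspace, provided the exponent exceeds $n-(d+1)/2$ and the regularization is small. This threshold is exact for lines and hyperplanes. For intermediate dimensions, the small gap in Corollary 2 remains open. Above the threshold, the local minimizers are precisely the candidate subspaces of RANSAC [11]. Whether the candidate reached is a true cluster, and how quickly it is reached, depends on the data and is not settled by these results.
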